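# A Sharp Approximation Threshold for Contact Tracing from Locally Private Contact Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MinExposed problem of Li et al., a policymaker quarantines a limited number of the $n$ traced contacts so that few other people are exposed. Ranking contacts by degree gives a $D$-approximation, where $D$ is the largest number of traced contacts adjacent to any one of these people. The ranking also tolerates the noise needed for edge differential privacy. We show that the factor $D$ is a sharp threshold in the local model, where only the traced contacts send messages and each protects its own contact list.

Fix $D\ge2$, let the privacy parameter be $\varepsilon\le1$, and let all transmission and compliance probabilities be 1. The optimal additive error of a $D$-approximation is $\Theta(n/\varepsilon)$. Every fixed ratio below $D$ forces additive error $\Omega(n^2/\varepsilon^2)$, even with unlimited interaction and computation. A one-round protocol with an exponential-time server matches this bound for every ratio strictly between $\lfloor (D+1)^2/4\rfloor/D$ and $D$. For fixed $\varepsilon$ and any ratio $2\le\alpha\le D$, the optimal additive error is $n^{\Theta(\sqrt{D/\alpha})}$.

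## 1 Introduction

Quarantine is costly, so a contact tracer must choose whom to isolate. Li et al. [13] model one step of this choice as MinExposed and give two $D$-approximations. The simpler one, DegGreedy, ranks contacts by a weighted degree. For digital contact tracing, they propose perturbing the weights to obtain edge differential privacy.

DegGreedy loses the factor $D$ because it ignores overlaps. A group of contacts whose lists overlap heavily can be left out of quarantine cheaply, even if their degrees are high. Phones could send much more than a degree: they could send private sketches of their lists, or answer many rounds of adaptive questions. We ask whether any such protocol improves on the factor $D$.

**Our contributions.** We consider protocols in which only the $n$ traced contacts send messages, each under $\varepsilon$-edge differential privacy. A private protocol needs some additive error, so we study guarantees of the form $\alpha\cdot\mathrm{OPT}+\beta$. Below, $D\ge 2$ and $\alpha\ge1$ are fixed, $\varepsilon\le1$, and all transmission and compliance probabilities are 1 unless stated otherwise.

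- We prove that every ratio $\alpha<D$ requires $\beta=\Omega(n^2/\varepsilon^2)$. The bound needs no complexity assumption and allows any number of rounds. It holds even if each phone makes its final decision in secret from its exact list (see Section 4).
- We show that $\beta=\Theta(n/\varepsilon)$ is optimal for $\alpha\ge D$, and that a noisy DegGreedy attains it. We then match the quadratic bound for $\rho_D<\alpha<D$, where $\rho_D=\lfloor(D+1)^2/4\rfloor/D$, using exponential time at the server. Since $\rho_2=1$, this settles every $\alpha>1$ when $D=2$ (see Section 5).
- For fixed $\varepsilon$ and $2\le\alpha\le D$, we show that the optimal error is $n^{\Theta(\sqrt{D/\alpha})}$. We also extend the quadratic lower bound to approximate privacy with polynomially small $\delta$, and we locate the threshold for a uniform transmission probability below 1 (see Section 6).

The hard networks can have any average contact degree from a large constant to a small multiple of $n$. Thus the factor $D$ is optimal in this model even when contact lists are long compared with the noise. A trusted curator faces no such barrier (see Section 7).

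## 2 Related Work

Li et al. [13] prove that MinExposed is NP-hard, but give no lower bound on its approximation ratio and no guarantee for their private heuristic. The local model below is our formalization of that heuristic's setting. With all probabilities 1, MinExposed is Minimum $k$-Union [5]. For $D=2$, Gandhi and Kortsarz [8] show that the factor 2 is optimal in polynomial time under the Small Set Expansion Hypothesis. Our lower bound is information-theoretic and holds for every $D$.

Dhulipala and Li [6] study edge-private coverage problems with a trusted curator. Interactive lower bounds under local edge privacy are known for triangle and subgraph counting [7, 4], by reduction from private summation. In those papers both endpoints of an edge send messages, whereas in ours only one does. McGregor et al. [17] prove lower bounds for two parties holding long private vectors. These local and two-party bounds concern estimating a number. We know of no earlier result that locates a jump in the additive error of this selection problem.

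Our main proof builds on the symmetric data processing argument of Hadar, Liu, Polyanskiy and Shayevitz [9], which follows [15]. We also use the fact that a private protocol on one bit per party is a post-processing of randomized response [11, 20, 16]. The new ingredients are the hard network and a bound of $O(\varepsilon^2/n^2)$ on the information exchanged about each person. Our algorithm uses CountSketch [2] with added noise, in the spirit of [12]. Section 6.1 adapts approximate inclusion–exclusion [14] and moment matching, which was used for private distinct counting in [3].

## 3 Preliminaries

Let $V_1$ be the set of $n$ uninfected neighbors of the infected set, whom we call *contacts*. Let $[N]$ index the remaining uninfected people. The infected set, $V_1$, $N$ and the budget $B$ are public.

Contact $u$ holds a private list $x_u\in\{0,1\}^N$ of its neighbors in $[N]$, and $d_u$ is its number of such neighbors. The *column* of person $v$ is $C_v=\{u:x_{uv}=1\}$. We are promised that $|C_v|\le D$ for every $v$. For $S\subseteq V_1$, let
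$$f(S)=|\{v: C_v\cap S\ne\emptyset\}|.$$

**The MinExposed Problem:** When all transmission and compliance probabilities are 1, find $Q\subseteq V_1$ with $|Q|\le B$ that minimizes $F(Q)=f(V_1\setminus Q)$. We call the minimum $\mathrm{OPT}$, and we call the contacts outside $Q$ *released*.

**Private protocols.** A server and the contacts exchange discrete messages for any finite number of rounds. The transcript $\Pi$ contains all messages and public coins. The protocol is *$\varepsilon$-private* if each contact's program is $\varepsilon$-differentially private with respect to changing one entry of its list, whatever the other parties do. Grouping the message probabilities by sender gives
$$\Pr[\Pi=\pi\mid x]=h_0(\pi)\prod_{u\in V_1}h_u(\pi,x_u),\qquad h_u(\pi,x_u)\le e^\varepsilon h_u(\pi,x'_u), \tag{1}$$
whenever $x_u$ and $x'_u$ differ in one entry.

The output $Q$ is part of the transcript. Our main lower bound also allows *on-device decisions*, where each $u$ secretly decides whether it is in $Q$ by any randomized function of $(x_u,\Pi)$.

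A protocol is an *$(\alpha,\beta)$-approximation* if, on every instance, with probability at least $2/3$ we have $|Q|\le B$ and $F(Q)\le\alpha\,\mathrm{OPT}+\beta$. Given $n$, $D$ and $\varepsilon$, let $\beta^*(\alpha)$ be the infimum of the values $\beta$ that $\varepsilon$-private protocols achieve for all $N$ and $B$. Asymptotic statements are for large $n$. Their constants may depend on $D$ and $\alpha$, but not on $\varepsilon$ or $N$.

We use one concentration fact in both superlinear lower bounds. If the columns are independent, then Hoeffding's inequality and a union bound show that, with probability at least $1-2^{n+1}e^{-2n}$,
$$|f(S)-\mathbb E f(S)|\le\sqrt{nN}\quad\text{for all }S\subseteq V_1. \tag{2}$$

## 4 Beating the Factor $D$ Requires Quadratic Error

**Theorem 1.** *Fix $D\ge2$ and $1\le\alpha<D$. There are constants $c,K>0$ such that the following holds for all $\varepsilon>0$, $n\ge K$ and*
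$$Kn\le N\le c\,n^2\varepsilon^{-2}e^{-3D\varepsilon}.$$
*There are a budget $B$ and a distribution on instances such that every $\varepsilon$-private protocol, even with on-device decisions, has $|Q|>B$ or $F(Q)>\alpha\,\mathrm{OPT}+cN$ with probability at least $0.9$. In particular, $\beta^*(\alpha)=\Omega(n^2/\varepsilon^2)$ for $\varepsilon\le1$.*

The hard network consists of $r$ hidden communities, and the budget lets us quarantine all but one of them. We will show that a private protocol releases contacts almost evenly from all the communities.

### 4.1 The Hard Network

Since $\alpha<D$, we can choose an integer $r\ge2$ with
$$\gamma:=1-\exp\!\big(-(1-1/r)D/r\big)-\alpha/r>0.$$
Let $m=\lfloor n/(Dr)\rfloor$ and $B=(r-1)Dm$. We take $K$ large enough that $m\ge4$.

The *core* contacts are the triples $(i,j,t)\in[D]\times[m]\times\mathbb Z_r$. Any other contacts have empty lists. The core contacts with a given $i$ form a *layer*, and those with a given $(i,j)$ form a *block*.

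Each block receives an independent uniform shift $s_{ij}\in\mathbb Z_r$. Community $\tau\in\mathbb Z_r$ consists of the contacts $(i,j,\tau+s_{ij})$, one from each block.

Given the shifts, the columns are independent. Person $v$ draws a uniform $\tau_v\in\mathbb Z_r$ and then treats each layer $i$ independently. With probability $1/r$, it has no neighbor in that layer. Otherwise, it draws a uniform $j\in[m]$ and becomes adjacent to $(i,j,\tau_v+s_{ij})$. Hence $|C_v|\le D$.

### 4.2 What One Column Reveals

Let $\sigma^2=(e^\varepsilon-1)^2e^{-\varepsilon}$. Then $\sigma^2\le\min\{1,\varepsilon^2\}\,e^\varepsilon$.

**Lemma 2.** *Suppose (1) holds for lists that differ in entry $v$. Let $C$ and $C'$ be random subsets of $U\subseteq V_1$ of size at most $D$, and let $\mu(A)=\Pr[A\subseteq C]$ and $\mu'(A)=\Pr[A\subseteq C']$. Let $P$ and $P'$ be the laws of the transcript when $C_v\cap U$ equals $C$ and $C'$, respectively. In both cases, all other input entries are drawn from one fixed distribution, independently of $C_v\cap U$. Then*
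$$\chi^2(P'\|P)\le e^{D\varepsilon}\sum_{A\subseteq U}(\mu(A)-\mu'(A))^2\sigma^{2|A|}.$$

*Proof.* For $u\in U$, let $z_u$ be the randomized response that equals $x_{uv}$ with probability $e^\varepsilon/(1+e^\varepsilon)$ and equals $1-x_{uv}$ otherwise. Fix the other entries, view $h_u$ as a function of the bit $x_{uv}$, and define
$$\tilde h_u(z)=\frac{e^\varepsilon h_u(z)-h_u(1-z)}{e^\varepsilon-1}\ge0.$$
Then $\mathbb E\tilde h_u(z_u)=h_u(x_{uv})$. Replace $h_u$ by $\tilde h_u(z_u)$ in (1) for each $u\in U$. The sum of the result over $\pi$ has expectation 1 for every value of $(x_{uv})_{u\in U}$. Randomized response has an invertible transition matrix, so this sum is identically 1. The transcript can therefore be generated from $z$, and it suffices to bound the divergence between the two laws of $z$.

Take the law of $z$ for $C=\emptyset$ as the reference measure. Let $1+\xi_u\in\{e^\varepsilon,e^{-\varepsilon}\}$ be the likelihood ratio of $z_u$ for bit 1 against bit 0. Under the reference measure, the $\xi_u$ are independent with mean 0 and variance $\sigma^2$. The density of $z$ under $C$ is
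$$\mathbb E_C\prod_{u\in C}(1+\xi_u)=\sum_A\mu(A)\prod_{u\in A}\xi_u,$$
and it is at least $e^{-D\varepsilon}$. The same expansion holds for $C'$. The products $\prod_{u\in A}\xi_u$ are orthogonal with squared norms $\sigma^{2|A|}$, which gives the bound. ∎

### 4.3 What Two Blocks Can Learn

Fix the shifts and two distinct blocks in the same layer. Let $X$ be the lists of their $2r$ contacts, and let $Y$ be all other lists. Let $P$ be the law of $(X,Y,\Pi)$. Let $\bar P$ be the law obtained when $X$ and $Y$ are instead drawn independently, with the same marginals. We write $\mathcal I$ for mutual information, in nats.

**Lemma 3.** $\mathrm{KL}(P_{X\Pi}\|\bar P_{X\Pi})=O(N\varepsilon^2e^{3D\varepsilon}/m^2)$.

*Proof.* Let $X_v$ and $Y_v$ be the parts of $C_v$ inside and outside the two blocks. Then $|X_v|\le1$, and
$$p:=\Pr[X_v\ne\emptyset]\le 2/m,\qquad \Pr[X_v\ne\emptyset\mid Y_v]\le 2r/m. \tag{3}$$
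Indeed, if $Y_v$ meets the layer of the two blocks, the conditional probability is 0. Otherwise it is $p/(p+1/r)$.

*Step 1: reduction to one column.* By (1), $X$ and $Y$ are independent given $\Pi$ under $\bar P$. Hence
$$\mathcal I(X;Y)=\mathrm{KL}(P\|\bar P)=\mathrm{KL}(P_{X\Pi}\|\bar P_{X\Pi})+\mathbb E\,\mathrm{KL}(P_{Y|X\Pi}\|\bar P_{Y|\Pi}).$$
The last term is at least $\mathcal I(X;Y\mid\Pi)$. With $W_v=(X_{<v},Y_{>v})$, the chain rule gives
$$\mathcal I(X;Y\mid\Pi)=\sum_v\mathcal I(X_v;Y\mid\Pi,X_{<v})\ge\sum_v\mathcal I(X_v;Y_v\mid\Pi,W_v).$$
The columns are independent, so $\mathcal I(X;Y)=\sum_v\mathcal I(X_v;Y_v)$. Therefore
$$\mathrm{KL}(P_{X\Pi}\|\bar P_{X\Pi})\le\sum_v\big[\mathcal I(X_v;Y_v)-\mathcal I(X_v;Y_v\mid\Pi,W_v)\big]. \tag{4}$$

*Step 2: a quadratic bound on each term.* Fix $v$ and condition on a value of $W_v$. Let $R$ be the corresponding value of the bracket in (4). The variables $X_{>v}$, $Y_{<v}$ and $(X_v,Y_v)$ are now mutually independent, and $(X_v,Y_v)$ keeps its law. Averaging (1) over $X_{>v}$ and $Y_{<v}$, the probability of transcript $\pi$ on column $(x,y)$ takes the form
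$$\omega(\pi)\,a_\pi(x)\,b_\pi(y),\qquad \mathbb E a_\pi(X_v)=\mathbb E b_\pi(Y_v)=1.$$
Here $\omega$ is the law of the transcript when $X_v$ and $Y_v$ are independent. We discard transcripts with $\omega(\pi)=0$. Define
$$\tilde b_\pi(x)=\mathbb E[b_\pi(Y_v)\mid X_v=x],\quad \tilde a_\pi(y)=\mathbb E[a_\pi(X_v)\mid Y_v=y],\quad L_\pi=\mathbb E[a_\pi(X_v)b_\pi(Y_v)].$$
The probability of $\pi$ is $\omega L$. Given only $X_v$ it is $\omega a\tilde b$, and given only $Y_v$ it is $\omega b\tilde a$. Thus
$$R=\mathcal I(X_v;\Pi)+\mathcal I(Y_v;\Pi)-\mathcal I(X_v,Y_v;\Pi)=\mathbb E\ln\frac{\tilde b_\Pi(X_v)\,\tilde a_\Pi(Y_v)}{L_\Pi}.$$
We have $\mathbb E\ln L_\Pi=\mathrm{KL}(\omega L\|\omega)\ge0$. Using $\ln t\le t-1$, we also have
$$\mathbb E\ln\tilde b_\Pi(X_v)\le\sum_\pi\omega\,\mathbb E[a\tilde b(\tilde b-1)]=\sum_\pi\omega\,\mathbb E[a(\tilde b-1)^2]+\sum_\pi\omega\,(L-1).$$
The last sum is zero. Treating $\tilde a$ in the same way gives
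$$R\le\sum_\pi\omega\,\mathbb E_{X_v}[a(\tilde b-1)^2]+\sum_\pi\omega\,\mathbb E_{Y_v}[b(\tilde a-1)^2]. \tag{5}$$

*Step 3: using privacy.* Privacy in entry $v$ gives $e^{-\varepsilon}\le a(x)/a(\emptyset)\le e^\varepsilon$. Since $\mathbb Ea=1$, we get $a(x)\le e^{2\varepsilon}$ and $|a(x)-a(\emptyset)|\le\varepsilon e^{2\varepsilon}$. By (3), both $\tilde a(y)$ and $1=\mathbb Ea$ lie within $2r\varepsilon e^{2\varepsilon}/m$ of $a(\emptyset)$. So the second sum in (5) is $O(\varepsilon^2e^{4\varepsilon}/m^2)$.

For the first sum, fix $x\ne\emptyset$. Then $\omega\tilde b(x)$ is the law of the transcript when $Y_v$ is drawn from its law given $X_v=x$, while the two blocks receive an independent copy of $X_v$. We apply Lemma 2 with $U$ the contacts outside the two blocks. Under either law of $Y_v$, a set of $\ell$ core contacts lies in $Y_v$ with probability at most $m^{-\ell}$. There are at most $(Drm)^\ell$ such sets. Hence
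$$\sum_\pi\omega\,(\tilde b(x)-1)^2\le e^{D\varepsilon}\sum_{\ell=1}^D(Dr\sigma^2/m)^\ell=O(\varepsilon^2e^{2D\varepsilon}/m).$$
For $x=\emptyset$, the identity $\mathbb E\tilde b(X_v)=1$ and Cauchy–Schwarz give
$$(1-p)(\tilde b(\emptyset)-1)^2\le\frac p{1-p}\,\mathbb E\big[(\tilde b(X_v)-1)^2\,\mathbf 1\{X_v\ne\emptyset\}\big].$$
As $p\le2/m\le1/2$, the first sum in (5) is at most $e^{2\varepsilon}\cdot2p\cdot O(\varepsilon^2e^{2D\varepsilon}/m)$.

Since $D\ge2$, both sums are $O(\varepsilon^2e^{3D\varepsilon}/m^2)$. Averaging over $W_v$ and summing in (4) proves the lemma. ∎

### 4.4 Proof of Theorem 1

For $S\subseteq V_1$, let $\theta_{i\tau}$ be the fraction of $j\in[m]$ with $(i,j,\tau+s_{ij})\in S$. Let $\theta_i=\mathbb E_\tau\theta_{i\tau}$, where $\tau$ is uniform. Given the shifts, a fresh column meets $S$ with probability
$$\phi(S)=\mathbb E_\tau\Big[1-\prod_{i=1}^D\big(1-(1-1/r)\theta_{i\tau}\big)\Big].$$
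Quarantining every community except community 0 is feasible, and its released set has $\phi\le1/r$.

Now let $S$ be the set released by the protocol, and let $\Delta=\sum_i\mathbb E_\tau|\theta_{i\tau}-\theta_i|$. If $|Q|\le B$, then $S$ contains at least $Dm$ core contacts, so $\sum_i\theta_i\ge D/r$. The product above is 1-Lipschitz in each $\theta_{i\tau}$. Replacing $\theta_{i\tau}$ by $\theta_i$ and using $1-t\le e^{-t}$ gives
$$\phi(S)\ge1-\exp\!\big(-(1-1/r)D/r\big)-\Delta=\alpha/r+\gamma-\Delta.$$
Apply (2) conditionally on the shifts. When it holds and $|Q|\le B$,
$$F(Q)-\alpha\,\mathrm{OPT}\ge(\gamma-\Delta)N-(1+\alpha)\sqrt{nN}. \tag{6}$$

It remains to bound $\Delta$. Fix a layer $i$. Let $g_j(t)$ be the indicator of $(i,j,t)\in S$ minus its average over $t$. Then
$$\mathbb E_\tau(\theta_{i\tau}-\theta_i)^2=\frac1{m^2}\sum_{j,j'}\Gamma_{jj'},\qquad \Gamma_{jj'}=\mathbb E_\tau\big[g_j(\tau+s_{ij})\,g_{j'}(\tau+s_{ij'})\big]\in[-1,1].$$
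For $j\ne j'$, apply Lemma 3 to blocks $(i,j)$ and $(i,j')$, and let $\kappa$ be its bound. The pair $(g_j,g_{j'})$ is a randomized function of $(X,\Pi)$.

Neither the marginal law of $X$ nor that of $Y$ depends on $s_{ij}$. For $X$, this holds because a nonempty $X_v$ is a uniform contact of the two blocks. So $\bar P$ does not depend on $s_{ij}$. Since $g_j$ has mean zero, the expectation of $\Gamma_{jj'}$ under $\bar P$, averaged over $s_{ij}$, is zero. Pinsker's inequality then gives $\mathbb E\Gamma_{jj'}\le\sqrt{2\kappa}$ in the real experiment. By Cauchy–Schwarz,
$$\mathbb E\Delta\le D\big(1/m+\sqrt{2\kappa}\big)^{1/2}.$$

The upper bound on $N$ gives $\kappa=O(c)$. Choose $c\le\gamma/4$ small and $K$ large so that $\mathbb E\Delta\le\gamma/40$, $(1+\alpha)/\sqrt K<\gamma/4$, and (2) fails with probability at most $0.05$. By Markov's inequality, $\Delta\le\gamma/2$ with probability at least $0.95$. In that case, the right side of (6) exceeds $\gamma N/4\ge cN$. ∎

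## 5 Matching Algorithms

In this section $\varepsilon\le1$. Let $\mathrm{Lap}(\varepsilon)$ be the distribution on integers with $\Pr[Z=z]\propto e^{-\varepsilon|z|}$. Adding it independently to each coordinate of an integer vector of $\ell_1$-sensitivity 1 is $\varepsilon$-private. It has mean 0 and variance at most $2/\varepsilon^2$, and $\mathbb Ee^{\lambda Z}\le e^{2\lambda^2/\varepsilon^2}$ for $|\lambda|\le\varepsilon/2$.

### 5.1 Noisy DegGreedy

The first algorithm is the heuristic of [13] with Laplace noise. Its analysis, and the accompanying linear lower bound, use standard arguments.

> **Algorithm 1: Noisy DegGreedy**
> 1. Each contact sends $\hat d_u=d_u+Z_u$, where $Z_u\sim\mathrm{Lap}(\varepsilon)$.
> 2. Quarantine the $B$ contacts with the largest $\hat d_u$.

**Theorem 4.** *For $\varepsilon\le1$, Algorithm 1 is an $\varepsilon$-private $(D,O(n/\varepsilon))$-approximation. Moreover, $\beta^*(\alpha)=\Omega(n/\varepsilon)$ for every $\alpha$.*

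*Proof.* Let $S$ be the released set, and let $S^*$ be an optimal released set of the same size. Then
$$f(S)\le\sum_{u\in S}d_u\le\sum_{u\in S^*}d_u+\sum_u|Z_u|\le D\cdot\mathrm{OPT}+\sum_u|Z_u|.$$
Markov's inequality gives the first claim.

For the second, give each contact $\lceil1/\varepsilon\rceil$ neighbors of its own with probability $1/2$, independently, and no neighbors otherwise. Let $B=n-\lceil n/4\rceil$. Then $\mathrm{OPT}=0$ with probability $1-o(1)$. By (1), the lists are independent given $\Pi$, and each is nonempty with probability at least $1/(1+e^2)>1/9$. With probability $1-o(1)$, the output therefore exceeds the budget or has $F(Q)\ge n/(40\varepsilon)$. ∎

### 5.2 PairSketch

DegGreedy charges $w$ for a person with $w$ released neighbors. We instead charge
$$\Phi(w)=w(D+1-w)/D,$$
which satisfies $\Phi(0)=0$ and $1\le\Phi(w)\le\rho_D$ for $w\in[D]$. Summed over all people, the quadratic term is a squared norm, which a private sketch can estimate.

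> **Algorithm 2: PairSketch**, with a constant $\eta\in(0,1)$
> 1. Let $M=\lceil n/\eta^2\rceil$. Publish a uniformly random map $\psi:[N]\to[M]$ and uniform signs $\zeta_v$. Define $(Hx)_t=\sum_{v:\psi(v)=t}\zeta_vx_v$.
> 2. Each contact sends $\hat d_u=d_u+Z_u$ and $y_u=Hx_u+z_u$. All noise coordinates are independent $\mathrm{Lap}(\varepsilon/2)$.
> 3. Let $\hat f(S)=\frac1D\big[(D+1)\sum_{u\in S}\hat d_u-\|\sum_{u\in S}y_u\|^2\big]$. Output the set $Q$ with $|Q|\le B$ that minimizes $\hat f(V_1\setminus Q)$.

**Theorem 5.** *Let $\varepsilon\le1$ and $\alpha>\rho_D$. For a small enough constant $\eta$, Algorithm 2 is an $\varepsilon$-private $(\alpha,O(n^2/\varepsilon^2))$-approximation. Hence $\beta^*(\alpha)=\Theta(n^2/\varepsilon^2)$ for $\rho_D<\alpha<D$.*

*Proof.* Both $d_u$ and $Hx_u$ have sensitivity 1, so the protocol is $\varepsilon$-private. For $S\subseteq V_1$, write $w=\sum_{u\in S}x_u$, and note that $\|w\|^2\le D^2f(S)$. We use four events, each of which fails with probability at most $1/20$.

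First, the load $\ell_t=\sum_{\psi(v)=t}w_v^2$ is a sum of independent terms in $[0,D^2]$ with mean $\|w\|^2/M$. Thus $\Pr[\ell_t>2\|w\|^2/M+D^2y]\le e^{-y}$. By a union bound, for all $S$ and $t$,
$$\ell_t\le\ell^*:=2\|w\|^2/M+D^2(n+\ln 20M).$$

Second, given $\psi$, the coordinates $(Hw)_t$ are independent Rademacher sums with variances $\ell_t$. Their squares are subexponential with norms $O(\ell_t)$, and $\sum_t\ell_t^2\le\ell^*\|w\|^2$. Bernstein's inequality and a union bound give an absolute constant $K_0$ such that, for all $S$,
$$\big|\|Hw\|^2-\|w\|^2\big|\le K_0\big(\|w\|\sqrt{n\ell^*}+n\ell^*\big)\le5K_0\eta\|w\|^2+O_\eta(n^2).$$

Third, every unit vector $b$ satisfies $\mathbb E\exp(\frac\varepsilon4\langle b,\sum_{u\in S}z_u\rangle)\le e^{n/2}$. Take a union bound over all $S$ and over a $\frac12$-net of the sphere with at most $5^M$ points. This gives $\|\sum_{u\in S}z_u\|=O_\eta(n/\varepsilon)$ for all $S$.

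Fourth, $\sum_u|Z_u|=O(n/\varepsilon)$ by Markov's inequality.

We combine these bounds using $\big|\|a+b\|^2-\|a\|^2\big|\le\eta\|a\|^2+(1+1/\eta)\|b\|^2$. For all $S$, we obtain
$$\Big|\hat f(S)-\sum_v\Phi(w_v)\Big|\le K_1\eta f(S)+O_\eta(n^2/\varepsilon^2),$$
where $K_1$ depends only on $D$. Since $f(S)\le\sum_v\Phi(w_v)\le\rho_Df(S)$, the output satisfies
$$(1-K_1\eta)F(Q)\le(\rho_D+K_1\eta)\,\mathrm{OPT}+O_\eta(n^2/\varepsilon^2).$$
Taking $\eta$ small proves the guarantee. Theorem 1 gives the matching lower bound. ∎

The estimate holds for all $S$ at once. Step 3 can therefore also enforce the demographic quarantine quotas of [13], with the same guarantee against the constrained optimum.

## 6 Extensions

### 6.1 Smaller Approximation Ratios

Let $\alpha_k$ be the least $\alpha$ for which some polynomial $\Phi$ of degree at most $k$ has $\Phi(0)=0$ and $1\le\Phi(w)\le\alpha$ for all $w\in[D]$. Then $\alpha_1=D$, $\alpha_2\le\rho_D$ and $\alpha_D=1$.

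**Theorem 6.** *Fix $2\le k\le D$ and $\alpha\ge1$, and let $\varepsilon\le1$.*

1. *If $\alpha<\alpha_k$, then $\beta^*(\alpha)=\Omega\big((n/\varepsilon^2)^{(k+1)/2}\big)$.*
2. *If $\alpha>\alpha_k$, then $\beta^*(\alpha)=O\big((n^3/\varepsilon^2)^k\big)$.*

*Proof of part 1.* By Farkas' lemma, there are nonnegative measures $\nu_0,\nu_1$ on $[D]$ with equal moments of orders $1,\dots,k$, where $\nu_0$ has mass 1 and $\nu_1$ has mass $\lambda<1/\alpha$. Add mass $1-\lambda$ at 0 to $\nu_1$. Let $\gamma=1-\alpha\lambda$, $r=\lceil20/\gamma\rceil$, $m=\lfloor n/r\rfloor$ and $B=(r-1)m$.

Form $r$ groups of $m$ contacts, and give any other contacts empty lists. Each group has its own $N_0$ independent columns, and each column is a uniform subset of the group of random size $w$. We draw $w$ from $\nu_1$ in one uniformly chosen *special* group, and from $\nu_0$ elsewhere.

A subset $A$ of a group lies in a given column of that group with probability $\mathbb E\binom w{|A|}/\binom m{|A|}$. This is the same under $\nu_0$ and $\nu_1$ when $|A|\le k$. By Lemma 2, switching one column between the two laws changes the transcript by $\chi^2$-divergence at most
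$$e^{D\varepsilon}\sum_{\ell=k+1}^D\binom D\ell^2\sigma^{2\ell}\Big/\binom m\ell=O\big((\varepsilon^2/n)^{k+1}\big).$$
Let $N_0=\lfloor c(n/\varepsilon^2)^{(k+1)/2}\rfloor$ for a small constant $c$. Switching the columns one at a time shows that the transcript is within total variation $1/10$ of its law when no group is special.

If $|Q|\le B$, let $S$ consist of the first $m$ released contacts that belong to groups. At most $2/\gamma$ groups contain $\gamma m/2$ or more members of $S$. The special group is one of them with probability at most $2/(\gamma r)+1/10\le1/5$.

A column of a nonspecial group $G$ is nonempty and uniform given its size. It therefore meets a fixed set $S$ with probability at least $|S\cap G|/m$. Since $k\ge2$, the deviation in (2) is $\sqrt{nrN_0}=o(N_0)$. So with probability at least $4/5-o(1)$, either the budget is exceeded or
$$F(Q)-\alpha\,\mathrm{OPT}\ge(1-\gamma/2)N_0-\alpha\lambda N_0-o(N_0)=(\gamma/2-o(1))N_0.\qquad∎$$

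*Proof of part 2.* The protocol has two rounds, each with privacy parameter $\varepsilon/2$. In the first, the contacts send noisy degrees. With probability at least $0.9$, the total absolute noise is at most $e_0=30n/\varepsilon$, and we assume this event.

Let $\Lambda$ be $e_0$ plus the sum of the $n-B$ smallest reports. Then $\mathrm{OPT}\le\Lambda\le D\cdot\mathrm{OPT}+2e_0$. A contact that reports more than $\Lambda+e_0$ has degree above $\mathrm{OPT}$, so every optimal solution quarantines it, and we do too. The remaining contacts have degree at most
$$d:=\Lambda+2e_0\le D\cdot\mathrm{OPT}+4e_0.$$

In the second round, hash $[N]$ uniformly into $M=\lceil Kn^kd\rceil$ buckets, for a large constant $K$. Each remaining contact $u$ sends a noisy count $y_{ut}$ of its neighbors in each bucket $t$. For a nonempty set $A$ of at most $k$ remaining contacts, we estimate their number $c_A$ of common neighbors by $\hat c_A=\sum_t\prod_{u\in A}y_{ut}$.

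Without noise, $\hat c_A-c_A$ counts the nonconstant tuples, with one neighbor of each $u\in A$, that land in a single bucket. There are $O(d^\ell)$ tuples with $\ell$ distinct entries, and each lands in one bucket with probability $M^{1-\ell}$. The expected excess is thus $O(d^2/M)$.

Given the hash, the noise adds independent mean-zero errors across buckets. The true counts are binomial with mean at most 1, so their moments of order at most $2k$ are $O(1)$. By Hölder's inequality, the total noise error has second moment $O(M\varepsilon^{-2k})$. Therefore
$$\mathbb E\sum_A|\hat c_A-c_A|=O\big(n^kd^2/M+n^k\sqrt M\varepsilon^{-k}\big)=O\big(d/K+K^2n^{3k}\varepsilon^{-2k}\big).$$

Write the polynomial attaining $\alpha_k$ as $\Phi(w)=\sum_{\ell=1}^k\varphi_\ell\binom w\ell$. Then
$$\sum_v\Phi(|C_v\cap S|)=\sum_{A\subseteq S,\ 1\le|A|\le k}\varphi_{|A|}c_A.$$
By Markov's inequality, with probability at least $0.9$, substituting $\hat c_A$ estimates this sum for all sets $S$ of remaining contacts within $O(d/K+K^2n^{3k}\varepsilon^{-2k})$. Minimizing the estimate gives ratio $\alpha_k+O(1/K)$ and the claimed additive error. ∎

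**Corollary 7.** *For fixed $\varepsilon\le1$ and $2\le\alpha\le D$, we have $\beta^*(\alpha)=n^{\Theta(\sqrt{D/\alpha})}$ as $n\to\infty$, with absolute constants in the exponent.*

*Proof.* We have $D/k^2-1\le\alpha_k\le1+2D/k^2$. The lower bound follows from the Ehlich–Zeller inequality in the form given in [19]: a polynomial with values in $[0,\alpha]$ on $\{0,\dots,D\}$, and with derivative at least 1 somewhere in $[0,D]$, has degree at least $\sqrt{D/(1+\alpha)}$. For the upper bound, rescale $T_k(1+1/D)-T_k(1+(1-w)/D)$, where $T_k$ is the Chebyshev polynomial, and use $T_k(1+1/D)\ge1+k^2/D$.

Now apply Theorem 6. When $D/\alpha$ is bounded, use Theorem 4 for the lower bound. ∎

### 6.2 Approximate Differential Privacy

Call a protocol with finite message sets *$(\varepsilon,\delta)$-private* if each contact's program is an $(\varepsilon,\delta)$-differentially private interactive mechanism.

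**Theorem 8.** *After decreasing $c$, Theorem 1 also holds for $(\varepsilon,\delta)$-private protocols with $\delta\le c/(nN^2)$.*

*Proof.* Inequality (4) does not use privacy, and our bound on its $v$th term uses privacy only in entry $v$. Lyu [16, Theorem 3] shows that two $(\varepsilon,\delta)$-indistinguishable interactive programs $\mathcal M^0,\mathcal M^1$ can be written as mixtures
$$\mathcal M^b=\delta\,\mathcal E^b+(1-\delta)\,\tilde{\mathcal M}^b,$$
where $\tilde{\mathcal M}^0$ and $\tilde{\mathcal M}^1$ are $(\varepsilon,0)$-indistinguishable.

Fix $v$, and apply this to entry $v$ for each contact and each setting of its other entries. Running the programs $\tilde{\mathcal M}^b$ gives a protocol that satisfies (1) in entry $v$. Its transcript can be coupled to agree with $\Pi$ except with probability $n\delta$.

The quantity $\mathcal I(X_v;Y_v\mid\Pi,W_v)$ is a difference of two conditional entropies of $X_v$, which takes $2r+1$ values. Conditioning on whether the transcripts agree shows that each entropy changes by at most $\mathrm H(n\delta)+n\delta\ln(2r+1)=O(\sqrt{n\delta})$, where $\mathrm H$ is binary entropy. So the bound in Lemma 3 grows by $O(N\sqrt{n\delta})=O(\sqrt c)$. The argument of Section 4.4 then applies for small $c$. ∎

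A count with discrete Gaussian noise of constant variance is $(O(\sqrt{\log n}),n^{-6})$-private [1]. At this privacy level, Theorem 8 still gives additive error $n^{2-o(1)}$ for every fixed $\alpha<D$.

### 6.3 Transmission Probabilities Below One

Suppose each edge from $V_1$ to $[N]$ transmits independently with a fixed probability $q\in(0,1]$, and all other probabilities remain 1. A person with $w$ released neighbors then costs $1-(1-q)^w$. Let $D_q=qD/(1-(1-q)^D)$.

**Theorem 9.** *For $\varepsilon\le1$, Algorithm 1 is a $(D_q,O(n/\varepsilon))$-approximation. Every fixed ratio $\alpha<D_q$ requires additive error $\Omega(n^2/\varepsilon^2)$, with a constant that also depends on $q$.*

*Proof.* By concavity, $qw/D_q\le1-(1-q)^w\le qw$ for integers $0\le w\le D$. The first claim follows as in Theorem 4.

For the second, repeat Section 4 with $q(1-1/r)$ in place of $1-1/r$ in the formula for $\phi$. Releasing community 0 now gives $\phi\le(1-(1-q)^D)/r$. The gap becomes
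$$\gamma=1-\exp\!\big(-q(1-1/r)D/r\big)-\alpha\big(1-(1-q)^D\big)/r,$$
which is positive for large $r$. Each column still costs between 0 and 1, so (2) holds. Lemma 3 does not involve the objective. ∎

## 7 Practical Implications

A trusted curator who sees every list can run the exponential mechanism [18], as is standard for private combinatorial optimization [10]. Since $F$ has sensitivity 1 and there are at most $2^n$ candidates, this achieves $\mathrm{OPT}+O(n/\varepsilon)$, in exponential time.

Now fix $\varepsilon\le1$ and $\alpha<D$, and take the networks of Theorem 1 with $n\ll N\ll n^2$. Their average contact degree is $\Theta(N/n)$. Every feasible released set has $\phi\ge(1-1/r)\max_i\theta_i\ge(1-1/r)/r$, so $\mathrm{OPT}=\Omega(N)$ with high probability. On these networks, the curator has ratio $1+o(1)$ and Noisy DegGreedy has ratio at most $D+o(1)$, while no protocol in our model achieves ratio $\alpha$. Richer messages and extra rounds from the traced contacts therefore cannot improve the worst-case factor on networks of this density.

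## 8 Conclusions

When traced contacts report under local edge privacy, the factor $D$ of Li et al. is exactly the point at which the necessary additive error jumps from linear to quadratic. Two questions remain open. First, for $\alpha\le\rho_D$ our upper and lower bounds do not match, and we do not know the exact exponent. Second, our lower bounds do not cover protocols in which the contacts' own neighbors also send messages, and it would be useful to know how much their participation helps.
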